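# Varying-Coefficient Fréchet Regression at the Fréchet Mean of a Distribution-Valued Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the effect modifier $U$ in varying-coefficient Fréchet regression is a random object, accuracy at a point $u$ is governed by the probability of small balls around $u$. The Fréchet mean of $U$ is the obvious place to examine this probability, and we ask whether it is representative. For a Dirichlet process predictor on $[0,1]^q$, we determine the pointwise minimax risk over $L$-Lipschitz models, uniformly over the Wasserstein space. Up to $o(N^{-1/q})$, it equals $L$ times the error of the best approximation of $u$ by $N=\log n/\log\log n$ atoms. We then prove that, although $U$ is discrete, its Fréchet mean gives no mass to sets of Hausdorff dimension below one. The risk at the Fréchet mean therefore decays more slowly than $1/\log n$, while at almost every other point it is at most $\exp(-c\sqrt{\log n})$. For univariate distributions we obtain the exact minimax constant at the Fréchet mean, and show that a gap persists for a broad class of species sampling predictors.

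*Keywords:* Dirichlet process, Fréchet regression, minimax risk, quantization, small-ball probability, Wasserstein barycenter.

## 1 Introduction

Probability distributions appear in regression both as responses and as predictors. Petersen & Müller (2019) developed Fréchet regression for responses in a metric space, and Tucker & Wu (2025) gave a partially global version. Wang, Zhang & Xu (2025) introduced varying-coefficient Fréchet regression, in which the effect of a Euclidean predictor $\boldsymbol X$ changes with a modifier $U$ that may itself be a distribution. Their rates are expressed through the small-ball probability $\varphi_u(h)$, the probability that $U$ lies within distance $h$ of $u$. Section S1.2 of their supplement evaluates this function at the Fréchet mean $u_\oplus$ of $U$ and finds power laws. As they note, their distribution-valued predictor comes from a one-parameter family. This suggests a question: *if $U$ is an infinite-dimensional random distribution, is regression at $u_\oplus$ about as hard as at a typical value of $U$?*

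Functional data analysis suggests that it should be. For a Gaussian predictor, the mean maximizes the small-ball probability (Anderson 1955). A typical center is worse only by constant factors in the radius and the log-probability (Dereich 2003). Mas (2012) and Meister (2016) studied the resulting slow regression rates, and Póczos et al. (2013) obtained polynomial rates for distributional predictors of finite doubling dimension.

Less is known for the Dirichlet process of Ferguson (1973), the standard random measure with full support. A bound of Nguyen (2013) gives $-\log\varphi_u(h)=O(h^{-q}\log(1/h))$ in the Wasserstein distance. The order $h^{-1}\log(1/h)$ also arises for a gamma process with negative drift under the supremum norm (Aurzada & Dereich 2009). Nguyen (2016) showed that the Dirichlet law concentrates on sets of small entropy, and Catalano & Lavenant (2024) showed that its empirical version converges more slowly than any power of $n$. As for the Fréchet mean, Agueh & Carlier (2011) and Kim & Pass (2017) proved absolute continuity when some of the averaged measures are absolutely continuous. That hypothesis fails here, because all of them are discrete.

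To our knowledge, neither the exact small-ball asymptotics nor the behavior at the Fréchet mean has been determined. We make four contributions.

1. We find the limit of $h^q\log\varphi_u(h)/\log h$ at every center $u$. It is given by Zador's quantization constant and does not involve the parameters of the process. In particular, Nguyen's order is attained exactly when $u$ has an absolutely continuous part.
2. We prove a regularity theorem, in every dimension, for the Fréchet mean of the Dirichlet process.
3. We determine the pointwise minimax risk and show that the estimator of Wang et al. (2025), with a nearest-neighbor bandwidth, attains it. For $q=1$ this gives the exact constant at $u_\oplus$.
4. For $q=1$, we show that the risk at $u_\oplus$ is of larger order than at a typical point for a class of species sampling predictors that includes all Pitman–Yor processes.

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 works out an example, and Section 5 discusses their limits. All proofs are in the Supplementary Material that follows.

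## 2 Varying-coefficient Fréchet regression with a distribution-valued predictor

Let $\mathcal U$ be the set of Borel probability measures on $\Omega=[0,1]^q$, with the 2-Wasserstein distance $d_W$. Let $\Pi$ be the law of $U\in\mathcal U$, and put
$$\varphi_u(h)=\mathbb P\{d_W(U,u)\le h\},\qquad F(v)=\mathbb E\,d_W^2(U,v).$$
A Fréchet mean $u_\oplus$ is any minimizer of $F$. One exists because $\mathcal U$ is compact.

The response space $(\mathcal Y,d)$ is a bounded closed convex subset, with more than one point, of a separable Hilbert space $\mathcal H$. This covers distributions on a compact interval under $d_W$, and bounded closed convex sets of covariance matrices or of their Cholesky factors. Let $\boldsymbol X\in\mathcal X=[-1,1]^p$, $\boldsymbol Z=(1,\boldsymbol X^{\mathrm T})^{\mathrm T}$ and $\boldsymbol z=(1,\boldsymbol x^{\mathrm T})^{\mathrm T}$. With $\Sigma(u)=\mathbb E(\boldsymbol Z\boldsymbol Z^{\mathrm T}\mid U=u)$, the regression function of Wang et al. (2025) is
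$$s_\oplus(\boldsymbol x,u)=\operatorname*{argmin}_{y\in\mathcal Y}\mathbb E\{\boldsymbol z^{\mathrm T}\Sigma(u)^{-1}\boldsymbol Z\,d^2(Y,y)\mid U=u\}.$$
Fix $L,L'>0$ and $0<\lambda\le1/3$. Two assumptions are in force whenever risks are discussed.

(B1) There is a map $\boldsymbol\beta:\mathcal U\to\mathcal H^{p+1}$ with $\mathbb E(Y\mid\boldsymbol X,U)=\boldsymbol Z^{\mathrm T}\boldsymbol\beta(U)$. For each $\boldsymbol x\in\mathcal X$, the map $u\mapsto\boldsymbol z^{\mathrm T}\boldsymbol\beta(u)$ is $L$-Lipschitz with values in $\mathcal Y$. The map $\Sigma$ is $L'$-Lipschitz, and $\Sigma(u)\succeq\lambda I$.

(B2) The kernel satisfies $c_1\mathbb 1_{[0,1]}\le K\le c_2\mathbb 1_{[0,1]}$ for some $0<c_1\le c_2<\infty$.

Under (B1), the varying-coefficient model holds and $s_\oplus(\boldsymbol x,u)=\boldsymbol z^{\mathrm T}\boldsymbol\beta(u)$. Assumption (B2) is the kernel bound in Assumption (A9) of Wang et al. (2025).

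Given independent copies $(\boldsymbol X_i,U_i,Y_i)$, $i\le n$, let $\widehat h$ be the $k_n$th smallest of the distances $d_W(U_i,u)$, where $k_n=\lceil\exp\sqrt{\log n}\,\rceil$. Let $\omega_i\propto K(d_W(U_i,u)/\widehat h)$ sum to one, reading $0/0$ as $0$, and put $\widehat\Sigma=\sum_i\omega_i\boldsymbol Z_i\boldsymbol Z_i^{\mathrm T}$. The estimator is
$$\widehat s_\oplus(\boldsymbol x,u)=\operatorname*{argmin}_{y\in\mathcal Y}\sum_{i=1}^n\omega_i\,\boldsymbol z^{\mathrm T}\widehat\Sigma^{-1}\boldsymbol Z_i\,d^2(Y_i,y),$$
or a fixed point of $\mathcal Y$ if $\widehat\Sigma$ is singular. For a fixed $\boldsymbol x\in\mathcal X$, define
$$R_n(u)=\inf_{\widetilde s}\sup\mathbb E\,d(\widetilde s,s_\oplus(\boldsymbol x,u)),\qquad \widehat R_n(u)=\sup\mathbb E\,d(\widehat s_\oplus(\boldsymbol x,u),s_\oplus(\boldsymbol x,u)).$$
The suprema are over models satisfying (B1) with $U\sim\Pi$. The infimum is over all estimators, including those that use $\Pi$.

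Finally, let $\mathcal U_N$ be the set of measures in $\mathcal U$ supported on at most $N$ points. The quantization error of $u$ is
$$e_N(u)=\min_{v\in\mathcal U_N}d_W(u,v).$$
Let $f_u$ be the density of the absolutely continuous part of $u$. Zador's theorem (Graf & Luschgy 2000, Lemma 3.4 and Theorem 6.2) states that
$$\lim_{N\to\infty}N^{1/q}e_N(u)=\kappa(u):=\zeta_q\Big(\int f_u^{q/(q+2)}\Big)^{(q+2)/(2q)}.\tag{2.1}$$
Here $\zeta_q>0$ depends only on $q$, with $\zeta_1^2=1/12$ and $\zeta_2^2=5/(18\sqrt3)$.

## 3 Theoretical properties

Let $H\in\mathcal U$ have a density bounded away from zero and infinity, and let $\theta>0$. Write $\mathcal D$ for the law of the Dirichlet process with parameter $\theta H$. Sections 3.1–3.3 use the following assumption.

(B3) For some $b_0\ge1$, $b_0^{-1}\mathcal D\le\Pi\le b_0\mathcal D$.

This is the usual requirement of a design density bounded above and below, with $\mathcal D$ as the reference measure. Throughout, $c$ and $C$ are positive constants that may change between occurrences. They may depend on the quantities fixed in the assumptions, but not on $u$, $h$, $N$ or $n$.

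### 3.1 Small-ball probabilities for Dirichlet predictor $U$

**Theorem 1.** *Under Assumption (B3), there are $C$ and $N_0$ such that, for all $N\ge N_0$ and all $u\in\mathcal U$:*

*(i) if $h<e_N(u)-N^{-2}$, then $-\log\varphi_u(h)\ge N\log N-CN\log\log N$;*

*(ii) if $h\ge e_N(u)+CN^{-1/q}/\log N$, then $-\log\varphi_u(h)\le N\log N+CN\log\log N$;*

*(iii) if $h\ge e_N(u)+N^{-2}$, then $-\log\varphi_u(h)\le CN\log N$.*

*Consequently, for every $u\in\mathcal U$,*
$$\lim_{h\to0}\frac{-\log\varphi_u(h)}{h^{-q}\log(1/h)}=q\,\kappa(u)^q.\tag{3.1}$$

Thus a ball that can only be reached with $N$ atoms has probability at most about $N^{-N}$. When $\kappa(u)>0$, placing those atoms optimally costs nothing more to first order. This determines the shape of a large sample. Put $N_n=\lfloor\log n/\log\log n\rfloor$.

**Corollary 1.** *Under Assumption (B3), the Hausdorff distance in $(\mathcal U,d_W)$ between $\{U_1,\dots,U_n\}$ and $\mathcal U_{N_n}$ is $o_p(N_n^{-1/q})$.*

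### 3.2 The Fréchet mean of Dirichlet predictor $U$

The quantization error of a Dirichlet realization decays exponentially in $N$. The next result shows that taking the Fréchet mean destroys this sparsity.

**Theorem 2.** *Under Assumption (B3), let $u_\oplus$ be any Fréchet mean of $U$.*

*(i) If the union of $N$ balls of radius $\rho>0$ in $\mathbb R^q$ has $u_\oplus$-mass at least $s\in(0,1]$, then*
$$\rho\ge c\,\eta\,\{\log(2/\eta)\}^{-1/q},\qquad\eta=s^{\theta+2}/N,\tag{3.2}$$
*with $c$ independent of $s$. Hence $u_\oplus$ vanishes on every Borel set of Hausdorff dimension less than one, and*
$$e_N(u_\oplus)\ge cN^{-1}(\log N)^{-1/q},\qquad N\ge2.\tag{3.3}$$

*(ii) If $q=1$, then $u_\oplus$ is unique and absolutely continuous. Its quantile function is $Q_\oplus(t)=\int_0^1\mathbb P\{U([0,x])<t\}\,dx$, and*
$$\kappa(u_\oplus)=\frac1{\sqrt{12}}\Big(\int_0^1Q_\oplus'(t)^{2/3}dt\Big)^{3/2}>0.$$

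For $q\ge2$ no formula for $u_\oplus$ is available. The proof of (i) uses the continuous variation of the weights of $U$. As one weight grows, optimal transport has to split any concentrated piece of a candidate mean, and the candidate can then be improved.

**Corollary 2.** *Under Assumption (B3), for all small $h$,*
$$-\log\varphi_{u_\oplus}(h)\ge c\,h^{-1}\{\log(1/h)\}^{1-1/q}.$$
*If $q=1$, then $-\log\varphi_{u_\oplus}(h)\sim\kappa(u_\oplus)h^{-1}\log(1/h)$. In contrast, for $\Pi$-almost every $u$, $-\log\varphi_u(h)\le C\log^2(1/h)$ for all small $h$.*

The last bound is routine and is included for comparison.

### 3.3 Minimax risk for Dirichlet predictor $U$

**Theorem 3.** *Under Assumptions (B1)–(B3), uniformly in $u\in\mathcal U$,*
$$R_n(u)=L\,e_{N_n}(u)+o(N_n^{-1/q}),\qquad\widehat R_n(u)=L\,e_{N_n}(u)+o(N_n^{-1/q}).\tag{3.4}$$
*Moreover, for all large $n$ and all $u$,*
$$\tfrac12L\,e_{2N_n}(u)-CN_n^{-2}\le R_n(u)\le\widehat R_n(u)\le2L\,e_{\lfloor cN_n\rfloor}(u)+CN_n^{-2}.\tag{3.5}$$

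By (2.1), both risks are asymptotic to $L\kappa(u)(\log\log n/\log n)^{1/q}$ whenever $u$ has an absolutely continuous part. The estimator attains this constant without knowing $L$, $\theta$ or $H$.

**Corollary 3.** *Under Assumptions (B1)–(B3), if $q=1$, then*
$$R_n(u_\oplus)\sim\widehat R_n(u_\oplus)\sim L\,\kappa(u_\oplus)\,\frac{\log\log n}{\log n}.$$
*If $q\ge2$, then $R_n(u_\oplus)\ge c(\log\log n)^{1-1/q}/\log n$ for large $n$. In every dimension, for $\Pi$-almost every $u$, $\widehat R_n(u)\le\exp(-c\sqrt{\log n})$ for large $n$.*

This answers the question of Section 1. The risk at a typical point is eventually smaller than every power of the risk at the Fréchet mean.

There is also a consequence for bandwidth choice. If $h_n=aN_n^{-1/q}$, then (3.1) gives
$$n\varphi_u(h_n)=n^{1-(\kappa(u)/a)^q+o(1)}.$$
For $a>\kappa(u)$, the bandwidth condition (A8) of Wang et al. (2025) holds. For $a<\kappa(u)$, the window is empty with probability tending to one. Likewise, by Corollary 2, the bandwidth $\exp(-c\sqrt{\log n})$ serves almost every point but leaves the window at $u_\oplus$ empty.

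### 3.4 Species sampling predictor $U$

For univariate distributions the gap does not depend on the Dirichlet form of the weights. Write $\delta_\xi$ for the point mass at $\xi$.

(B4) We have $q=1$ and $U=\sum_{j\ge1}W_j\delta_{\xi_j}$, where the $W_j\ge0$ sum to one, and the $\xi_j$ are independent draws from $H$, independent of the weights. Given $(W_j/(1-W_1))_{j\ge2}$, the law of $W_1$ is equivalent to Lebesgue measure on $(0,1)$.

This covers stick-breaking random probability measures with independent beta sticks, including the processes of Pitman & Yor (1997).

**Theorem 4.** *Under Assumption (B4), $\varphi_{u_\oplus}(h)\le\exp(-c/h)$ for small $h$, whereas $h\log\varphi_u(h)\to0$ for $\Pi$-almost every $u$. If (B1) and (B2) also hold, then*
$$\liminf_{n\to\infty}R_n(u_\oplus)\log n>0,\qquad\widehat R_n(u)\log n\to0\quad\text{for }\Pi\text{-almost every }u.$$

The proof also shows that, for $q=1$ and an arbitrary law $\Pi$, $\widehat R_n(u)=O(1/\log n)$ at almost every $u$. The Fréchet mean of a Dirichlet predictor is therefore harder than almost every point of any design.

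## 4 An explicit example

Take $q=1$, $\theta=1$, $H$ uniform and $\Pi=\mathcal D$. Then $U([0,x])$ has density $\pi^{-1}\sin(\pi x)\,t^{x-1}(1-t)^{-x}$. Integrating over $x$ gives
$$Q_\oplus'(t)=\frac1{t(1-t)\{\pi^2+\log^2\frac t{1-t}\}},\qquad Q_\oplus(t)=\frac12+\frac1\pi\arctan\Big(\frac1\pi\log\frac t{1-t}\Big).$$
Hence
$$\kappa(u_\oplus)=\frac1{\sqrt{12}}\Big(\int_{\mathbb R}\{2(\pi^2+w^2)\cosh(w/2)\}^{-2/3}dw\Big)^{3/2}\approx0.20.$$
By Hölder's inequality, the maximum of $\kappa$ over $\mathcal U$ is $12^{-1/2}\approx0.29$. The risk at the Fréchet mean is thus asymptotically about 70% of the risk at the worst fixed point of the space.

## 5 Discussion

Every realization of a Dirichlet predictor is close to a measure with few atoms, and its Fréchet mean is not. A small-ball plot drawn at the mean can therefore misrepresent the neighborhoods in which predictions are made.

The results have three limits. First, for $q\ge2$, (3.5) reduces the risk at $u_\oplus$ to its quantization error, which we bound but do not determine. We do not know whether $u_\oplus$ has an absolutely continuous part in that case. Second, the exact risk constant is proved only for convex subsets of Hilbert spaces, although Theorems 1 and 2 do not involve the response. Third, $N_n$ grows very slowly, and we make no claim about the size of the gap in small samples.

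# Supplementary Material

Section S1 proves the small-ball bounds. Section S2 treats the Fréchet mean, Section S3 the minimax risk, and Section S4 species sampling predictors.

We use the representation of Sethuraman (1994). Under a probability $\mathbb P_0$, let $V_j\sim\mathrm{Beta}(1,\theta)$ and $\xi_j\sim H$ all be independent. Put $r_j=\prod_{i\le j}(1-V_i)$ and $W_j=V_jr_{j-1}$. Then $U=\sum_jW_j\delta_{\xi_j}$ has law $\mathcal D$. Under (B3), we obtain $\mathbb P$ by weighting $\mathbb P_0$ with $(d\Pi/d\mathcal D)(U)$, so $b_0^{-1}\mathbb P_0\le\mathbb P\le b_0\mathbb P_0$.

Rounding locations and masses to grids gives two elementary facts. We have $\sup_ue_N(u)\le CN^{-1/q}$. For $0<\epsilon<1$, the set $\mathcal U_N$ has an $\epsilon$-net of size at most $(CN/\epsilon)^{(q+2)N}$.

## S1 Proofs for the small-ball probabilities

The first lemma rests on the law of the stick-breaking remainder, as in Muliere & Tardella (1998).

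**Lemma 1.** *Under (B3), for large $N$,*
$$\mathbb P\{e_N(U)>N^{-2}\}\le\exp(-N\log N+CN\log\log N).$$

*Proof.* Moving all atoms after the $N$th to $\xi_1$ shows that $e_N^2(U)\le qr_N$. Under $\mathbb P_0$, $-\theta\log r_N$ is a sum of $N$ independent standard exponential variables. It is therefore less than $t$ with probability at most $t^N/N!$. Take $t=\theta\log(qN^4)$ and use $\log N!\ge N\log N-N$. □

The next lemma refines the partition argument of Nguyen (2013). Prescribing every weight accurately would lose the constant in (3.1), so we prescribe accurately only the total masses of groups of nearby atoms.

**Lemma 2.** *Under (B3), let $N,m\ge1$ and $\ell\ge2$ be integers, and let $\rho=1/(m\ell)$ be smaller than a suitable constant. Then, for every $v\in\mathcal U_N$,*
$$\varphi_v(5\sqrt q\,\rho)\ge(c\,\ell^{-2}\rho^q)^N(\rho^2/N)^{m^q+2\theta}.$$

*Proof.* It suffices to treat $\Pi=\mathcal D$. Write $U=G/G(\Omega)$, where $G$ is the gamma random measure with shape measure $\theta H$ (Ferguson 1973).

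Partition $\Omega$ into coarse cubes of side $1/m$, and these into fine cubes of side $\rho$. Let $A_1,\dots,A_k$, with $k\le N$, be the fine cubes charged by $v$, and let $A_0$ be the rest of $\Omega$. The variables $G_j=G(A_j)$ are independent gamma variables with shapes $a_j=\theta H(A_j)$. For $j\ge1$ and small $\rho$, we have $c\rho^q\le a_j\le1$.

Put $t_j=v(A_j)+\rho^2/N$ for $j\ge1$, so that $\sum_jt_j\le2$. In each coarse cube charged by $v$, call one of its $A_j$ the leader. Consider the event on which:

- $G_0\le\rho^2$;
- $(1-\ell^{-2})t_j\le G_j\le t_j$ for every nonleader $j\ge1$;
- in each charged coarse cube, $0\le\sum(G_j-t_j)\le\rho^2/N$, where the sum is over the $j\ge1$ with $A_j$ in that cube.

Given the nonleaders, the last condition confines each leader to an interval of length $\rho^2/N$. All the intervals for $j\ge1$ lie in $[\rho^2/(2N),3]$. Since $1/\Gamma(a_j)\ge a_j$, the density of $G_j$ on this range is at least
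$$e^{-3}a_j\{\rho^2/(2N)\}^{a_j}\,t^{-1}.$$
The integral of $t^{-1}$ is at least $\ell^{-2}$ for a nonleader and at least $\rho^2/(3N)$ for a leader. There are at most $m^q$ leaders, and $\sum_ja_j\le\theta$. Also $\mathbb P(G_0\le\rho^2)\ge c\rho^{2\theta}$, because $a_0\le\theta$. Multiplying these bounds shows that the event has at least the stated probability.

On this event,
$$\sum_{A\text{ fine}}|G(A)-v(A)|\le4\ell^{-2}+3\rho^2,\qquad\sum_{A\text{ coarse}}|G(A)-v(A)|\le3\rho^2.$$
Replacing $G$ by $U$ increases each sum by at most $|G(\Omega)-1|\le3\rho^2$. Couple $U$ and $v$ by matching as much mass as possible within fine cubes, then within coarse cubes, and then arbitrarily. This gives
$$d_W^2(U,v)\le q\{\rho^2+m^{-2}(4\ell^{-2}+6\rho^2)+6\rho^2\}\le17q\rho^2.\qquad\square$$

**Proof of Theorem 1.** The function $e_N$ is 1-Lipschitz on $\mathcal U$, so (i) follows from Lemma 1.

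For (ii), apply Lemma 2 to a measure $v\in\mathcal U_N$ nearest to $u$, with
$$m=\lceil(N/\log N)^{1/q}\rceil,\qquad\ell=\lceil\log^2N\rceil.$$
Then $\rho\le N^{-1/q}/\log N$, and
$$\log(\ell^2\rho^{-q})\le\log N+C\log\log N,\qquad(m^q+2\theta)\log(N/\rho^2)\le CN.$$
The triangle inequality gives (ii). For (iii), take instead $m=1$ and $\ell=\lceil5\sqrt qN^2\rceil$.

Finally, fix $a>0$ and put $N=\lceil(a/h)^q\rceil$. As $h\to0$, (2.1) gives
$$e_N(u)=\{\kappa(u)/a+o(1)\}h,\qquad N\log N\sim qa^qh^{-q}\log(1/h).$$
Part (i) applies if $a<\kappa(u)$, and part (ii) applies if $a>\kappa(u)$. Letting $a\to\kappa(u)$ proves (3.1). If $\kappa(u)=0$, only the upper bound is needed. □

**Lemma 3.** *For $N\ge4$, $0\le k\le N/4$ and $u\in\mathcal U$,*
$$0\le e_{N-k}(u)-e_N(u)\le C(k/N)^{1/2}N^{-1/q}.$$

*Proof.* Let $v\in\mathcal U_N$ be nearest to $u$. We may assume that it has more than $N-k$ atoms. Partition $\Omega$ into $m^q$ equal cubes, where $m=\lfloor(N/4)^{1/q}\rfloor$, and mark one atom in each occupied cube. At least $N/2$ atoms are unmarked, so the $k$ lightest of them have total mass at most $2k/N$. Move each of these to the marked atom in its cube. The result lies in $\mathcal U_{N-k}$, and its squared distance from $v$ is at most $2qk/(Nm^2)$. □

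For fixed $0<\epsilon<1/8$, put $N^\pm=\lfloor(1\pm\epsilon)N_n\rfloor$. Then
$$N^\pm\log N^\pm=(1\pm\epsilon+o(1))\log n,\qquad N^\pm\log\log N^\pm=o(\log n).\tag{S1.1}$$
For large $n$, Lemma 3 gives
$$\sup_u|e_{N^\pm}(u)-e_{N_n}(u)|\le C\sqrt\epsilon\,N_n^{-1/q},\tag{S1.2}$$
with $C$ independent of $\epsilon$.

**Proof of Corollary 1.** By Lemma 1, (S1.1) and (S1.2), we have $\max_{i\le n}e_{N_n}(U_i)\le C\sqrt\epsilon N_n^{-1/q}$ with probability at least $1-n^{-\epsilon/2}$.

Conversely, Theorem 1(ii) with $N=N^-$, together with (S1.2), gives $n\varphi_v(C\sqrt\epsilon N_n^{-1/q})\ge n^{\epsilon/2}$ for every $v\in\mathcal U_{N_n}$. Each such ball misses the sample with probability at most $\exp(-n^{\epsilon/2})$. Take a union bound over an $N_n^{-2}$-net of $\mathcal U_{N_n}$ with at most $n^C$ elements. Since $\epsilon$ is arbitrary, the result follows. □

## S2 Proofs for the Fréchet mean

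We compare two bounds on $F(v)-F(u_\oplus)$. The upper bound is the known reverse variance inequality in nonnegative curvature (see Ohta 2012), for which we give a direct proof.

**Lemma 4.** *For every $v\in\mathcal U$, $F(v)-F(u_\oplus)\le d_W^2(v,u_\oplus)$.*

*Proof.* Optimal couplings can be chosen measurably in their marginals (Villani 2009, Corollary 5.22). Hence there is a pair $(S,T)$ that, given $U$, is an optimal coupling of $u_\oplus$ and $U$. In particular, $S$ is independent of $U$.

For any $\Omega$-valued $S'$ independent of $U$, the value of $F$ at the law of $S'$ is at most $\mathbb E|T-S'|^2$. Taking $S'=\mathbb E(T\mid S)$ and using the minimality of $u_\oplus$ gives $\mathbb E(T\mid S)=S$.

Now generate $S'\sim v$ from $S$ by independent randomization, so that $(S,S')$ is an optimal coupling. Then $\mathbb E(T\mid S,S')=S$, and
$$F(v)\le\mathbb E|T-S'|^2=F(u_\oplus)+d_W^2(v,u_\oplus).\qquad\square$$

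For the lower bound we split atoms. Balagué et al. (2013) spread concentrated mass in a similar way to bound the dimension of minimizers of interaction energies. Step 2 below is a discrete relative of the monotonicity of active regions in optimal partial transport (Caffarelli & McCann 2010).

**Lemma 5.** *Under (B3), let $v\in\mathcal U$ have finite support. Suppose that at most $N$ of its atoms together carry mass at least $s>0$. Then, with $\eta=s^{\theta+2}/N$,*
$$F(v)-F(u_\oplus)\ge c\,\eta^2\{\log(2/\eta)\}^{-2/q}.$$

*Proof.* Write $v=\sum_km_k\delta_{z_k}$, with distinct $z_k$ and all $m_k>0$. Let $\mathcal I$ index the specified atoms. For $J\ge2$, define
$$U^J=\sum_{j<J}W_j\delta_{\xi_j}+r_{J-1}\delta_{\xi_J},\qquad F_J(\cdot)=\mathbb E\,d_W^2(U^J,\cdot).$$
Since $\sup|F_J-F|\le2\sqrt q\,\mathbb E\,d_W(U^J,U)\to0$, it suffices to bound $F_J(v)-\min F_J$ for all large $J$.

*Step 1: the gain from splitting.* Let $\mathcal S$ denote all the variables $(V_j,\xi_j)$. Let $\pi(k,j)$ be the optimal plan from $v$ to $U^J$, which Step 2 shows to be almost surely unique. Draw an index $I$ with probabilities $(m_k)$, independently of $\mathcal S$. Given $(\mathcal S,I)$, draw $T$ and $T'$ independently, each equal to $\xi_j$ with probability $\pi(I,j)/m_I$. Given $\mathcal S$, both have law $U^J$, and $F_J(v)=\mathbb E|T-z_I|^2$.

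Choose a coordinate vector $\mathbf e$ for which
$$D:=\mathbb E|\langle T-T',\mathbf e\rangle|\ge\mathbb E|T-T'|/q.$$
Let $\sigma$ be the sign of $\langle T-T',\mathbf e\rangle$, with ties decided by a fair coin. By symmetry, $\sigma$ is a fair sign independent of $(\mathcal S,I)$, and $\mathbb E\{\sigma\langle T,\mathbf e\rangle\}=D/2$.

The point $z_I+(D/2)\sigma\mathbf e$ is therefore independent of $\mathcal S$. Projecting it onto $\Omega$ does not increase its distance from $T$. The law of the projection is a competitor for $F_J$, so
$$\min F_J\le\mathbb E|T-z_I-(D/2)\sigma\mathbf e|^2=F_J(v)-D^2/4.$$
Thus
$$F_J(v)-\min F_J\ge(\mathbb E|T-T'|)^2/(4q^2).\tag{S2.1}$$

*Step 2: monotonicity of the plan.* Condition on $\mathcal S'$, the collection $\mathcal S$ without $V_1$, and write $V_1=t$. The mass at $\xi_1$ is $t$, and each other mass is a fixed multiple of $1-t$.

Consider a cycle $z_{k_1}\to\xi_{j_1}\to z_{k_2}\to\dots\to\xi_{j_r}\to z_{k_1}$ with $r\ge2$ and distinct vertices. Adding mass on its forward edges and removing it on its backward edges changes the transport cost at the rate
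$$2\sum_{i=1}^r\langle z_{k_{i+1}}-z_{k_i},\xi_{j_i}\rangle,\qquad k_{r+1}=k_1.$$
Since the $\xi_j$ have a joint density, almost surely all these finitely many rates are nonzero.

Let $\pi$ and $\pi'$ be optimal plans for $t\le t'$. Draw an edge $z_k\to\xi_j$ if $\pi'(k,j)>\pi(k,j)$, and an edge $\xi_j\to z_k$ if $\pi'(k,j)<\pi(k,j)$. Give each edge the flow $|\pi'(k,j)-\pi(k,j)|$.

This graph has no directed cycle. Otherwise a small flow around the cycle could be added to $\pi$, or subtracted from $\pi'$, without losing feasibility. One of these two changes would strictly lower the cost.

The marginal constraints show that outflow is at least inflow at every vertex other than $\xi_1$. If some edge left $\xi_1$, a walk starting along it could be continued indefinitely, producing a cycle. Hence $\pi'(k,1)\ge\pi(k,1)$ for every $k$. When $t=t'$, flow is conserved at every vertex, so there are no edges and the plan is unique.

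Write $g_k(t)=\pi(k,1)$. These functions are nondecreasing and sum to $t$, so each is 1-Lipschitz with $g_k(0)=0$.

*Step 3: the probability of a split.* By construction,
$$\mathbb P_0(T=\xi_1,\ T'\ne\xi_1\mid\mathcal S)=\sum_kg_k(V_1)\{1-g_k(V_1)/m_k\}.$$
Put $t_0=1-s/2$. Since $0\le g_k'\le1$ almost everywhere and $g_k\le m_k$,
$$\int_0^{t_0}g_k(1-g_k/m_k)\,dt\ge\int_0^{g_k(t_0)}y(1-y/m_k)\,dy\ge g_k(t_0)^2/6.$$
Also $\sum_{k\in\mathcal I}g_k(t_0)\ge t_0-(1-s)=s/2$, and the density of $V_1$ on $[0,t_0]$ is at least $\theta(s/2)^\theta$. The Cauchy–Schwarz inequality now gives
$$\mathbb P_0(T=\xi_1,\ T'\ne\xi_1\mid\mathcal S')\ge\theta(s/2)^\theta\frac{s^2}{24N}=:2b.\tag{S2.2}$$
Note that $b=\theta2^{-\theta}\eta/48$.

*Step 4: the length of a split.* Choose an integer $2\le J_0\le C\log(2/\eta)$ with $\{\theta/(1+\theta)\}^{J_0-1}\le b/4$. Put $a=cJ_0^{-1/q}$, and consider the $\mathcal S'$-measurable event
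$$\mathcal E=\Big\{\prod_{j=2}^{J_0}(1-V_j)\le b,\quad\min_{2\le j\le J_0}|\xi_j-\xi_1|>a\Big\}.$$
Markov's inequality and a union bound give $\mathbb P_0(\mathcal E)\ge1/2$ if $c$ is small.

On $\mathcal E$, for $J>J_0$, the measure $U^J$ gives mass at most $b$ to $\{y:0<|y-\xi_1|\le a\}$. By (S2.2), it follows that $\mathbb P_0(|T-T'|>a\mid\mathcal S')\ge b$ on $\mathcal E$. Hence $\mathbb E|T-T'|\ge ab/(2b_0)$, and (S2.1) completes the proof. □

**Lemma 6.** *The conclusions of Theorem 2(ii) hold whenever $\Pi$ is equivalent to a law satisfying (B4).*

*Proof.* The quantile map $u\mapsto Q_u$ is an isometry onto a closed convex subset of $L^2(0,1)$. The Fréchet mean is therefore unique, with $Q_\oplus=\mathbb EQ_U$. The identity $Q_u(t)=\int_0^1\mathbb 1\{u([0,x])<t\}\,dx$ gives the stated formula.

Under (B4), write $U=W_1\delta_{\xi_1}+(1-W_1)U'$. Fix $0<x<1$, condition on the relative weights and locations defining $U'$, and put $y=U'([0,x])$. According to the position of $\xi_1$, the variable $U([0,x])$ equals $(1-W_1)y$ or $y+W_1(1-y)$. Both cases have positive probability. Its law restricted to $(0,1)$ is thus equivalent to Lebesgue measure, and this remains true under an equivalent change of $\Pi$.

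Integrating over $x$ shows that $Q_\oplus$ is absolutely continuous on $(0,1)$, with $Q_\oplus'>0$ almost everywhere. So $u_\oplus$ has a density $f$ with $f(Q_\oplus(t))=1/Q_\oplus'(t)$, and $\int f^{1/3}=\int_0^1(Q_\oplus')^{2/3}$. □

**Proof of Theorem 2.** Part (ii) follows from Lemma 6.

For (3.2), move the mass in the $N$ balls to their centers, projected onto $\Omega$. Discretize the remaining mass, moving no point by more than $\rho$. The resulting $v$ satisfies the hypothesis of Lemma 5 and $d_W(v,u_\oplus)\le\rho$. Lemmas 4 and 5 then give (3.2).

With $s=1/2$, (3.2) shows that at least half the mass of $u_\oplus$ lies at distance at least $cN^{-1}(\log N)^{-1/q}$ from any given $N$ points. This proves (3.3).

Finally, suppose that a Borel set has mass $s_0>0$ and Hausdorff dimension less than some $\alpha<1$. For any $j_0\ge2$, it can be covered by balls of radii $2^{-j}$, $j\ge j_0$, with at most $2^{\alpha j}$ balls of radius $2^{-j}$. For some $j\ge j_0$, the balls of radius $2^{-j}$ carry mass at least $s_0/j^2$. Then (3.2) gives $2^{-j}\ge c'2^{-\alpha j}j^{-C}$, with $c'>0$ depending on $s_0$. This is impossible for large $j_0$. □

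**Proof of Corollary 2.** Put $N=\lfloor c'h^{-1}\{\log(1/h)\}^{-1/q}\rfloor$ with $c'$ small. By (3.3), $e_N(u_\oplus)-N^{-2}>h$ for small $h$, so Theorem 1(i) gives the first bound. The statement for $q=1$ follows from (3.1) and Theorem 2(ii).

By the strong law, $N^{-1}\log r_N\to-1/\theta$ almost surely. Thus, for almost every $u$ and small $h$, $e_N(u)\le h/2$ with $N=\lceil C\log(1/h)\rceil$. Apply Lemma 2 to a nearest $v\in\mathcal U_N$, with $m=1$ and $\ell=\lceil10\sqrt q/h\rceil$. □

## S3 Proofs for the minimax risk

Passing from small-ball probabilities to risks is standard in functional regression (see Mas 2012). We need a version that preserves the leading constant.

**Lemma 7.** *Assume (B1) and (B2), and let $\Pi$ be arbitrary.*

*(i) There is $h_0>0$ such that $R_n(u)\ge Lh\{1-n\varphi_u(h)\}$ for $0<h\le h_0$.*

*(ii) If $n\varphi_u(h)\ge2k_n$, then $\widehat R_n(u)\le Lh+C(h^2+k_n^{-1/2})$.*

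*Proof.* (i) Choose two points $y_0\pm Lh_0\mathbf e$ of $\mathcal Y$, with $\|\mathbf e\|=1$. Let $\boldsymbol X$ be uniform on $\mathcal X$ and independent of $(U,Y)$. For $\sigma=\pm1$, let $Y$ take these two values, with
$$\mathbb E(Y\mid U)=y_0+\sigma L\{h-d_W(U,u)\}_+\mathbf e.$$
Both models satisfy (B1), and their targets are $2Lh$ apart. The two samples can be coupled to agree unless some $U_i$ lies within $h$ of $u$. The two risks of any estimator therefore sum to at least $2Lh\{1-n\varphi_u(h)\}$.

(ii) Chebyshev's inequality gives $\mathbb P(\widehat h>h)\le2/k_n$, and the loss is bounded. We may therefore condition on $U_1,\dots,U_n$ with $\widehat h\le h$.

The weights $\omega_i\boldsymbol z^{\mathrm T}\widehat\Sigma^{-1}\boldsymbol Z_i$ sum to one. Hence $\widehat s_\oplus(\boldsymbol x,u)$ is the projection onto $\mathcal Y$ of $\boldsymbol z^{\mathrm T}\widehat\Sigma^{-1}\widehat{\boldsymbol b}$, where $\widehat{\boldsymbol b}=\sum_i\omega_i\boldsymbol Z_iY_i$. The conditional means of $\widehat\Sigma$ and $\widehat{\boldsymbol b}$ are
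$$\bar\Sigma=\sum_i\omega_i\Sigma(U_i)\succeq\lambda I,\qquad\bar{\boldsymbol b}=\sum_i\omega_i\Sigma(U_i)\boldsymbol\beta(U_i).$$
By (B2), their conditional mean squared deviations are at most $C\sum_i\omega_i^2\le C/k_n$. The event $\|\widehat\Sigma-\bar\Sigma\|>\lambda/2$ thus has probability at most $C/k_n$. Outside it,
$$\|\widehat\Sigma^{-1}\widehat{\boldsymbol b}-\bar\Sigma^{-1}\bar{\boldsymbol b}\|\le C\big(\|\widehat\Sigma-\bar\Sigma\|+\|\widehat{\boldsymbol b}-\bar{\boldsymbol b}\|\big),$$
and the right side has expectation at most $Ck_n^{-1/2}$.

For the bias, put $\Delta_i=\boldsymbol\beta(U_i)-\boldsymbol\beta(u)$. When $\omega_i>0$, (B1) gives $\|\boldsymbol z^{\mathrm T}\Delta_i\|\le Lh$, $\|\Delta_i\|\le Ch$ and $\|\Sigma(U_i)-\bar\Sigma\|\le2L'h$. Therefore
$$\boldsymbol z^{\mathrm T}\bar\Sigma^{-1}\bar{\boldsymbol b}-s_\oplus(\boldsymbol x,u)=\sum_i\omega_i\boldsymbol z^{\mathrm T}\Delta_i+\boldsymbol z^{\mathrm T}\bar\Sigma^{-1}\sum_i\omega_i\{\Sigma(U_i)-\bar\Sigma\}\Delta_i$$
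has norm at most $Lh+Ch^2$. Projection onto $\mathcal Y$ does not increase the error. □

**Proof of Theorem 3.** Take $N^\pm$ as in (S1.1), and put
$$h^+=e_{N^+}(u)-2(N^+)^{-2},\qquad h^-=e_{N^-}(u)+C(N^-)^{-1/q}/\log N^-.$$
Both are $O(N_n^{-1/q})$ uniformly in $u$. For large $n$, Theorem 1 gives $n\varphi_u(h^-)\ge n^{\epsilon/2}\ge2k_n$. It also gives $n\varphi_u(h^+)\le n^{-\epsilon/2}$ if $h^+>0$. By Lemma 7,
$$Lh^+(1-n^{-\epsilon/2})\le R_n(u)\le\widehat R_n(u)\le Lh^-+o(N_n^{-1/q}),$$
where the first inequality is trivial if $h^+\le0$. Applying (S1.2) and letting $\epsilon\to0$ proves (3.4).

The same lower bound with $N^+=2N_n$ gives the left side of (3.5). For the right side, take $N=\lfloor cN_n\rfloor$ and $h=e_N(u)+N^{-2}$. If $c$ is small, Theorem 1(iii) gives $n\varphi_u(h)\ge\sqrt n$. Now apply Lemma 7(ii), noting that $h\to0$ uniformly in $u$ and $k_n^{-1/2}=o(N_n^{-2})$. □

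**Proof of Corollary 3.** For $q=1$, combine (3.4), (2.1) and Theorem 2(ii). For $q\ge2$, combine (3.5) and (3.3). For almost every $u$, Corollary 2 gives $n\varphi_u(h)\ge\sqrt n$ for large $n$ when $h=\exp(-c\sqrt{\log n})$ and $c$ is small. Lemma 7(ii) gives the last claim. □

## S4 Proofs for species sampling predictor $U$

**Proof of Theorem 4.** *The Fréchet mean.* By Lemma 6, $u_\oplus$ is absolutely continuous. Since $U$ is discrete with mean measure $H$,
$$\gamma:=\int x^2dH-\int x^2du_\oplus=\mathbb E\|Q_U\|_2^2-\|\mathbb EQ_U\|_2^2=F(u_\oplus)>0.$$
Choose $D$ with $D^{-2}\le\gamma/8$. Then choose $A$ so that every set of length at most $2D/A$ has $u_\oplus$-mass at most $\gamma/8$. Call an index $j$ heavy if $W_j>Ah$, and light otherwise. There are at most $1/(Ah)$ heavy indices.

Suppose that $d_W(U,u_\oplus)\le h\le\gamma/8$. An optimal coupling moves mass at most $D^{-2}$ farther than $Dh$. The $Dh$-neighborhood of the heavy atoms has length at most $2D/A$. The heavy atoms therefore have total mass at most $\gamma/4$.

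Put $\chi_j=\int x^2dH-\xi_j^2$. These variables are independent and centered, satisfy $|\chi_j|\le1$, and range over an interval of length one. Since $x^2$ is 2-Lipschitz on $[0,1]$, we have $\sum_jW_j\chi_j\ge\gamma-2h$. Hence
$$\sum_{j\text{ light}}W_j\chi_j\ge\gamma/2.$$
The set of light indices depends only on the weights, and $\sum_{j\text{ light}}W_j^2\le Ah$. Hoeffding's inequality, applied given the weights, yields
$$\varphi_{u_\oplus}(h)\le\exp\{-\gamma^2/(2Ah)\}.$$

*Typical centers.* Monotone functions from $(0,1)$ to $[0,1]$ have $L^2$ covering number at most $\exp(C/\epsilon)$ at radius $\epsilon$ (van der Vaart & Wellner 1996, Theorem 2.7.5). The same bound therefore holds for $\mathcal U$. For $k\ge1$ and $0<\eta\le1$, put
$$\mathcal K_{k,\eta}=\{(1-\eta)v+\eta v':v\in\mathcal U_k,\ v'\in\mathcal U\}.$$
Approximate $v$ within $h$ and $v'$ within $h/\sqrt\eta$. By joint convexity of $d_W^2$, the set $\mathcal K_{k,\eta}$ is covered by at most
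$$M(h)=(Ck/h)^{3k}\exp(C\sqrt\eta/h)$$
balls of diameter at most $3h$, with $C$ independent of $k$ and $\eta$.

If $\varphi_u(3h)\le h/M(h)$, then every covering ball containing $u$ has probability at most $h/M(h)$. Thus
$$\Pi\{u\in\mathcal K_{k,\eta}:\varphi_u(3h)\le h/M(h)\}\le h.$$
The Borel–Cantelli lemma along $h=2^{-i}$, together with monotonicity in $h$, gives
$$\limsup_{h\to0}\{-h\log\varphi_u(h)\}\le C\sqrt\eta\quad\text{for }\Pi\text{-almost every }u\in\mathcal K_{k,\eta}.\tag{S4.1}$$
For each $\eta$, every discrete measure lies in $\mathcal K_{k,\eta}$ for some $k$. Letting $\eta\to0$ along a sequence shows that $h\log\varphi_u(h)\to0$ almost everywhere.

*The risks.* Apply Lemma 7(i) at $u_\oplus$ with $h=c'/\log n$ and $c'$ small. Apply Lemma 7(ii) at a typical $u$ with $h=\epsilon/\log n$, and let $\epsilon\to0$. This proves the theorem.

Finally, (S4.1) with $\eta=1$ requires no assumption on $\Pi$. With Lemma 7(ii), it gives the bound $O(1/\log n)$ stated after Theorem 4. □
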